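\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\I}[2]{[\![#1,#2]\!]}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Exact k-medoids and high-precision p-median clustering\\ in near-linear time for a 2d Pareto front}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the partition of a two-dimensional Pareto front of $N$ points into $K$ clusters, minimizing the sum of the $\alpha$-th powers of the Euclidean distances to the medoids. Dupin, Nielsen and Talbi solved this problem in $O(N^3)$ time and $O(KN)$ space, and later results on single-peaked costs imply $O(N^2\log N)$ time. For k-medoids ($\alpha=2$) and every other even $\alpha$, we give an exact algorithm using $O(N\log N)$ time and $O(N)$ space for all $K$, which is worst-case optimal. For every $\alpha>0$, including p-median ($\alpha=1$), we compute a $(1+\eps)$-approximation in $O(N\log N\log^2(N/\eps))$ time, and an exact solution in $O(N^2)$ time and $O(N)$ space. The algorithms are deterministic, and the bounds do not depend on the spread of the points.
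\end{abstract}

\section{Introduction}

A bi-objective optimization method often returns far more non-dominated solutions than a decision maker can inspect. One then looks for $K$ representatives among the $N$ points of the Pareto front (PF). The k-medoids and p-median criteria choose them to minimize the sum of the squared distances, or of the distances, from the points to their representatives. When this selection is repeated on the archive of a population heuristic, both $N$ and $K$ can be large.

The p-median problem is NP-hard in the plane \cite{MS}. Dupin, Nielsen and Talbi \cite{DNT} showed that two-dimensional (2d) PFs are easier. For any exponent $\alpha>0$ on the distances, their dynamic programming (DP) algorithm takes $O(N^3)$ time and $O(KN)$ space, and $O(N^2)$ time when $K\leqslant2$. Algorithms for more general location and voting problems reduce the time to $O(N^2\min(K,\log N))$ \cite{HLT,SVX}, but they read the whole distance matrix. We prove the following bounds for every $K$ (Theorem~\ref{main}).
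\begin{itemize}
\item For even $\alpha$, an optimal clustering is found in $O(N\log N)$ time and $O(N)$ space. If the front is already sorted, the time is $O(N\log(K+1))$.
\item For every $\alpha>0$, an optimal clustering is found in $O(N^2)$ time and $O(N)$ space.
\item For every $\alpha>0$, a $(1+\eps)$-approximation is found in $O(N\log N\log^2(N/\eps))$ time. Any inverse polynomial relative error thus costs $O(N\log^3N)$.
\end{itemize}

We build on the block-merging scheme of Chi and Lian \cite{CL} for shortest paths in Monge graphs. Two obstacles have to be removed. First, that scheme needs each cluster cost in constant time, whereas here a cluster cost is itself a medoid problem. We reduce every step to a search in a narrow band, where medoids and cluster boundaries are optimized together. Second, when $\alpha$ is not even, sums of distances have no short formula, and approximating them can destroy the Monge property. We construct an approximate dissimilarity which can be summed quickly and keeps this property exactly.

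Section 2 fixes the notation and Section 3 reviews related work. Section 4 proves the structural properties. Section 5 deals with sums of distances. Section 6 gives the algorithm and the main theorem, Section 7 gives lower bounds, and Section 8 concludes.

\section{Problem statement and notation}

We write $\I ab$ for the set of integers from $a$ to $b$. A 2d PF is a set $E=\{x_1,\dots,x_N\}\subset\RR^2$, with $N\geqslant 2$, whose points $x_j=(x_j^1,x_j^2)$ can be indexed so that
\begin{equation}\label{order}
x_1^1<x_2^1<\dots<x_N^1,\qquad x_1^2>x_2^2>\dots>x_N^2 .
\end{equation}
Sorting gives this indexing in $O(N\log N)$ time, and we use it throughout.

\begin{definition}[$K$-$\alpha$-Med2dPF \cite{DNT}]
Given $\alpha>0$ and $K\in\I1N$, partition $E$ into nonempty clusters $C_1,\dots,C_K$ so as to minimize
\[
\sum_{i=1}^K f_\alpha(C_i),\qquad\text{where}\quad f_\alpha(C)=\min_{y\in C}\sum_{x\in C}\|x-y\|^\alpha .
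\]
A minimizer $y$ is a \emph{medoid} of $C$. The optimal value is denoted by $\OPT$.
\end{definition}

The exponent $\alpha$ is fixed, and hidden constants may depend on it. As in \cite{DNT}, arithmetic operations and comparisons on reals, and the evaluation of one term $\|x-y\|^\alpha$, take unit time. For even $\alpha$, arithmetic operations and comparisons suffice.

We will also apply the algorithm to costs that are not Euclidean.

\begin{definition}[Interval problem]
A function $\delta:\I1N^2\to\RR$ is \emph{admissible} if $\delta(j,j)=0$, $\delta(j,c)>0$ for $c\ne j$, and $\delta(j,c)\leqslant\delta(j,c')$ whenever $c$ lies between $j$ and $c'$. The \emph{interval problem} for $\delta$ asks for boundaries $0=p_0<\dots<p_K=N$ and medoids $c_i\in\I{p_{i-1}+1}{p_i}$ minimizing
\[
\sum_{i=1}^K\ \sum_{p_{i-1}<j\leqslant p_i}\delta(j,c_i).
\]
Its optimal value is $\OPT(\delta)$. We set $\delta_\alpha(j,c)=\|x_j-x_c\|^\alpha$.
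\end{definition}

A matrix $A$ is \emph{Monge} if $A(s,t)+A(s',t')\leqslant A(s,t')+A(s',t)$ for all $s\leqslant s'$ and $t\leqslant t'$. Transposing $A$, or adding a constant to a row or a column, preserves this property. The SMAWK algorithm \cite{SMAWK} finds a minimum in each row of an $a\times b$ Monge matrix with $O(a+b)$ operations, entry evaluations and space. It is the only cited result needed for our upper bounds.

\section{State-of-the-art}

\subsection{Clustering and selecting points in Pareto fronts}

The cubic time bound for k-medoids on a 2d PF appears in \cite{DNT0} with $O(N^2)$ space, and in \cite{DNT} for all $\alpha$ with $O(KN)$ space. We know of no better bound stated for this problem. Much faster algorithms exist for other criteria, such as k-center \cite{Cab} and Max-Min p-dispersion \cite{Dup}. Emmerich \cite{Emm} uses a Monge property to select subsets for the integral R2 indicator.

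\subsection{The p-median problem with ordered costs}

Hassin and Tamir \cite{HT} solve p-median on a line in $O(KN)$ time. The idea of alternating between facilities and boundaries, with a matrix search for each, goes back to their work.

The costs $\delta_\alpha(j,\cdot)$ are unimodal, so several general results apply to a 2d PF. Hsu, Lowe and Tamir \cite{HLT} handle unimodal costs in $O(KN^2)$ time. Constantinescu and Elkind \cite{CE} and Sornat, Vassilevska Williams and Xu \cite{SVX} reduce the Chamberlin--Courant voting rule on ordered preferences to shortest paths in Monge graphs. Theorem 8 of \cite{SVX} yields $O(N^2\log N)$ time here, with a table of quadratic size. Chen and Xu \cite{CX} treat piecewise linear unimodal costs through batched access to Monge weights. Their time is at least linear in the number of breakpoints, which is quadratic for a general PF. Finally, planar p-median has a randomized near-linear approximation scheme \cite{CFS}, whose time is exponential in a power of $1/\eps$.

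\subsection{Shortest paths with $K$ links in Monge graphs}

After \cite{AST,Sch,Wan}, Chi and Lian \cite{CL} showed how to find a shortest $K$-link path in a Monge graph on $N+1$ vertices in $O(N\log(\min(K-1,N-K)+2))$ time, given edge weights in constant time. Applying their result to the graph of \cite{SVX} would give $O(N\log^2N)$ time for $\alpha=2$, with a binary search for each weight. For general $\alpha$, tabulating the weights would give quadratic time and quadratic space. We have not seen these combinations in print, and Theorem~\ref{main} improves on both.

The outer loop of our Algorithm 2, which merges blocks in pairs and corrects the number of links greedily, is that of \cite{CL}. Lemma~\ref{neighbor} is also known \cite{AST,CL}, as is the count of links in Lemma~\ref{merge} \cite[Lemma 4.6]{CL}. Chi and Lian solve each merged block from scratch with an on-line shortest path algorithm. We instead locate the new path in a band around the old ones, which lets us do without constant-time weights. Section 5.2 borrows the idea of separable expansions from the fast multipole method \cite{GR}.

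\section{Intermediate results}

\subsection{Interval clustering}

The first lemma comes from \cite{DNT}. We include a short proof.

\begin{lemma}\label{interval}
The function $\delta_\alpha$ is admissible, and $\OPT(\delta_\alpha)=\OPT$.
\end{lemma}
\begin{proof}
By \eqref{order}, both coordinates of $x_j-x_c$ grow in absolute value as $c$ moves away from $j$. This gives admissibility. Clearly $\OPT\leqslant\OPT(\delta_\alpha)$.

Conversely, let $c_1<\dots<c_K$ index the medoids of an optimal partition. For $j\in\I{c_i}{c_{i+1}}$, a nearest medoid is $c_i$ or $c_{i+1}$. On this range, $\delta_\alpha(j,c_i)-\delta_\alpha(j,c_{i+1})$ increases from a negative to a positive value. Let $p_i$ be the last $j$ of the range where it is nonpositive. Points before $c_1$ are nearest to $c_1$, and points after $c_K$ are nearest to $c_K$. The boundaries $p_i$ therefore assign every point to a nearest medoid, at a total cost of at most $\OPT$.
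\end{proof}

\subsection{Costs of interval clusters}

For the rest of Section 4, $\delta$ is any admissible function. For $s,t\in\I0N$ and $c\in\I1N$, define the \emph{half costs}
\[
L(s,c)=\sum_{s<j<c}\delta(j,c),\qquad R(c,t)=\sum_{c<j\leqslant t}\delta(j,c),
\]
where empty sums are zero, and let
\begin{equation}\label{W}
W(s,t)=\min_{c\in\I1N}\bigl(L(s,c)+R(c,t)\bigr).
\end{equation}
No order is imposed on $s,c,t$, so all three matrices are full.

\begin{lemma}\label{monge}
\begin{enumerate}
\item[(a)] If $s<t$, the minimum in \eqref{W} is attained in $\I{s+1}t$, so $W(s,t)$ is the cost of the cluster $\I{s+1}t$ with its best medoid. If $s\geqslant t$, then $W(s,t)=0$, attained at $c=\max(t,1)$. Moreover, $W(s,t)$ is nonincreasing in $s$.
\item[(b)] The matrices $L$, $R$ and $W$ are Monge.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $s<t$. For $c\leqslant s+1$, we have $L(s,c)=0$, and $R(c,t)$ is nonincreasing in $c$. For $c\geqslant t$, we have $R(c,t)=0$, and $L(s,c)$ is nondecreasing in $c$. So some minimizer lies in $\I{s+1}t$. If $s\geqslant t$, both sums are empty at $c=\max(t,1)$. The last claim holds because $L$ is nonincreasing in $s$.

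(b) The difference $L(s,c)-L(s+1,c)$ equals $\delta(s+1,c)$ if $c>s+1$, and $0$ otherwise. It is nondecreasing in $c$, so $L$ is Monge. Likewise, $R(c,t)-R(c,t-1)$ equals $\delta(t,c)$ if $c<t$, and $0$ otherwise. It is nonincreasing in $c$, so $R$ is Monge.

Let $s\leqslant s'$ and $t\leqslant t'$. Let $c$ attain $W(s,t')$ and let $c'$ attain $W(s',t)$. If $c\leqslant c'$, the Monge property of $R$ gives
\[
W(s,t)+W(s',t')\leqslant L(s,c)+R(c,t)+L(s',c')+R(c',t')\leqslant W(s,t')+W(s',t).
\]
If $c>c'$, that of $L$ gives
\[
W(s,t)+W(s',t')\leqslant L(s,c')+R(c',t)+L(s',c)+R(c,t')\leqslant W(s,t')+W(s',t).\qedhere
\]
\end{proof}

\begin{remark}
The function minimized in \eqref{W} need not be unimodal in $c$, even on a convex front. For $\alpha=2$ and the points $(0,30),(1,8),(2,2),(8,1),(30,0)$, the three interior candidates have costs $1525$, $1650$ and $1525$. We therefore do not use the dichotomic search proposed in \cite{DNT} for $K=1$ on convex fronts.
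\end{remark}

\subsection{Locality of optimal solutions}

A \emph{$k$-path} from $u$ to $v$ is a sequence $P$ of integers $u=p_0\leqslant\dots\leqslant p_k=v$. It has $k$ \emph{links} and cost $W(P)=\sum_iW(p_{i-1},p_i)$. It is \emph{optimal} if no $k$-path from $u$ to $v$ is cheaper. By Lemma~\ref{monge}(a), a strictly increasing optimal $K$-path from $0$ to $N$ gives the boundaries of a solution of the interval problem.

For $\lambda>0$, a path is \emph{$\lambda$-optimal} if it minimizes $W(P)+\lambda k$ over all paths with the same endpoints and any number $k$ of links. Such a path is strictly increasing, since deleting a repeated term saves $\lambda$. It is optimal for its number of links, and its subpaths are $\lambda$-optimal.

We extend a path to all integer indices by $p_i=u$ for $i<0$ and $p_i=v$ for $i>k$. Neither this extension nor a shift of the indices changes the cost. Write $P\wedge Q$ and $P\vee Q$ for the termwise minimum and maximum of two such sequences. The Monge inequality for $W$, applied at each index, gives
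\begin{equation}\label{uncross}
W(P\wedge Q)+W(P\vee Q)\leqslant W(P)+W(Q).
\end{equation}
For two paths with the same endpoints, both indexed from $0$, we say that $Q$ is \emph{close} to $P$ if $p_{i-1}\leqslant q_i\leqslant p_{i+1}$ for all $i$.

\begin{lemma}\label{neighbor}
Let $u<v$, and for $k\geqslant1$ let $F(k)$ be the cost of an optimal $k$-path from $u$ to $v$.
\begin{enumerate}
\item[(a)] $F$ is convex, and $F(k)>F(k+1)$ for $k<v-u$.
\item[(b)] If $P$ is an optimal $k$-path and $k'=k\pm1\geqslant1$, some optimal $k'$-path is close to $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
Say that a nondecreasing sequence has \emph{window} $[a,b]$ if it equals $u$ for $i\leqslant a$ and $v$ for $i\geqslant b$. It is then a shifted $(b-a)$-path. If two sequences have windows $[a,b]$ and $[a',b']$, their minimum has window $[\max(a,a'),\max(b,b')]$ and their maximum has window $[\min(a,a'),\min(b,b')]$.

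(a) For $k\geqslant2$, apply \eqref{uncross} to optimal paths with windows $[0,k-1]$ and $[-1,k]$. This gives $2F(k)\leqslant F(k-1)+F(k+1)$. For $k<v-u$, some cluster has at least two points, so $F(k)>0=F(v-u)$. Convexity then forces $F(k)>F(k+1)$.

(b) If the windows of two optimal paths have the same left end or the same right end, their minimum and maximum have the same two windows. By \eqref{uncross}, both are then optimal. The shifts $P^-=(p_{i-1})_i$ and $P^+=(p_{i+1})_i$ have windows $[1,k+1]$ and $[-1,k-1]$. Let $Q$ be optimal with window $[0,k']$. If $k'=k+1$, then $(Q\wedge P)\vee P^-$ is optimal with window $[0,k']$, and it lies between $P^-$ and $P$. If $k'=k-1$, then $(Q\vee P)\wedge P^+$ is optimal with window $[0,k']$, and it lies between $P$ and $P^+$.
\end{proof}

\begin{lemma}\label{merge}
Let $u<m<v$. Let the $k$-path $P$ be the concatenation of $\lambda$-optimal paths $P'$ from $u$ to $m$ and $P''$ from $m$ to $v$. Then some $\lambda$-optimal path from $u$ to $v$ is close to $P$ and has $k-1$, $k$ or $k+1$ links.
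\end{lemma}
\begin{proof}
We use the following exchange rule. Take two $\lambda$-optimal paths with the same origin, shifted so that they end at the same index. Their minimum and maximum lead from that origin to the smaller and the larger of the two destinations, and the total number of links is unchanged. By \eqref{uncross}, both are $\lambda$-optimal. The same holds for two paths with the same destination, shifted so that they start at the same index.

Let $m=p_r$. Take a $\lambda$-optimal path $Q$ from $u$ to $v$, and shift it so that $(q_{r-1},q_r)$ is a link with $q_{r-1}\leqslant m\leqslant q_r$. Perform in order:
\begin{align*}
&\text{1. } q_i\leftarrow\max(q_i,p_i)\ \text{ for } i\leqslant r; &
&\text{2. } q_i\leftarrow\min(q_i,p_{i+1})\ \text{ for } i\leqslant r-1;\\
&\text{3. } q_i\leftarrow\min(q_i,p_{i+1})\ \text{ for } i\geqslant r-1; &
&\text{4. } q_i\leftarrow\max(q_i,p_i)\ \text{ for } i\geqslant r.
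\end{align*}
Steps 1 and 2 apply the exchange rule to a prefix of $Q$ and a shift of $P'$. Steps 3 and 4 apply it to a suffix of $Q$ and a shift of $P''$. Every step preserves $q_{r-1}\leqslant m\leqslant q_r$, and these inequalities ensure that the modified subpath keeps its endpoints. Hence $Q$ stays $\lambda$-optimal.

At the end, $p_i\leqslant q_i\leqslant p_{i+1}$ for all $i$. Since $P$ is strictly increasing, $q_{-1}=u<q_1$ and $q_{k-2}<v=q_k$. The path $Q$ is also strictly increasing, so it starts at index $-1$ or $0$ and ends at index $k-1$ or $k$. It thus has $k-1$, $k$ or $k+1$ links. Once indexed from $0$, it satisfies either $p_{i-1}\leqslant q_i\leqslant p_i$ for all $i$, or $p_i\leqslant q_i\leqslant p_{i+1}$ for all $i$.
\end{proof}

\section{Computing the half costs efficiently}

The algorithm of Section 6 accesses $\delta$ only through half costs. For $\delta_\alpha$, a half cost with $n$ terms can be summed directly in $O(n+1)$ time and constant space. This section gives two faster methods.

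\subsection{Even exponents}

\begin{prop}\label{even}
If $\alpha$ is an even integer, then after $O(N)$ preprocessing time and space, any half cost of $\delta_\alpha$ can be computed in $O(1)$ time.
\end{prop}
\begin{proof}
Expand $\bigl((x_j^1-x_c^1)^2+(x_j^2-x_c^2)^2\bigr)^{\alpha/2}$ as a combination of the $O(1)$ monomials $(x_j^1)^a(x_j^2)^b$ with $a+b\leqslant\alpha$. The coefficients are fixed polynomials in the coordinates of $x_c$. It suffices to store the prefix sums over $j$ of each monomial.
\end{proof}

\subsection{General exponents}

Fix $\eps\in(0,1]$, and set $\eta=\eps/(4N)$ and $\theta=1+\eta$. We identify $\RR^2$ with $\mathbb C$. On a PF, all differences $x_j-x_c$ with $c\leqslant j$ lie in one closed quadrant. The ratio of a shorter difference to a longer one therefore lies in the half disc
\[
\Delta=\{\zeta\in\mathbb C:\ |\zeta|\leqslant1,\ \operatorname{Re}\zeta\geqslant0\}.
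\]
A single expansion covers $\Delta$, so the groups of points that we expand need not be well separated.

\begin{lemma}\label{poly}
There is a real polynomial $T$ of degree at most $d=O(\log(N/\eps))$, computable in $O(d^2)$ time, such that $\theta^{-1}|1+\zeta|^\alpha\leqslant|T(\zeta)|^2\leqslant\theta\,|1+\zeta|^\alpha$ for all $\zeta\in\Delta$.
\end{lemma}
\begin{proof}
Let $\beta=\alpha/2$ and $\omega=(\zeta-1)/2$. Then $1+\zeta=2(1+\omega)$, and on $\Delta$ we have $|\omega|^2=(|\zeta|^2-2\operatorname{Re}\zeta+1)/4\leqslant1/2$. Define
\[
T(\zeta)=2^\beta\sum_{r=0}^d\binom\beta r\omega^r .
\]
The function $(1+\omega)^\beta$ is analytic and bounded by $2^\beta$ in the open unit disc, so $|\binom\beta r|\leqslant2^\beta$ by Cauchy's estimate. Since $1-2^{-1/2}>1/4$, the omitted tail of its series has modulus at most $4\cdot2^\beta2^{-(d+1)/2}$, while $|1+\omega|^\beta\geqslant4^{-\beta}$. So $T(\zeta)$ approximates $(1+\zeta)^\beta$ with relative error at most $4\cdot8^\beta2^{-(d+1)/2}$. Take the least $d$ for which this is at most $\eta/4$. The bounds follow from $(1+\eta/4)^2\leqslant\theta$ and $(1-\eta/4)^2\geqslant\theta^{-1}$. Horner's rule gives the coefficients of $T$ in powers of $\zeta$ in $O(d^2)$ time.
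\end{proof}

Build a balanced binary tree with leaves $1,\dots,N$ in order. For $c<j$, one node \emph{separates} $c$ and $j$, meaning that $c$ is in its left subtree and $j$ is in its right subtree. Let $m$ be the last leaf of that left subtree, and put $X=x_m-x_c$ and $Y=x_j-x_m\neq0$. Define
\[
\hat\delta(j,c)=\hat\delta(c,j)=
\begin{cases}
|X|^\alpha\,|T(Y/X)|^2&\text{if }|Y|\leqslant|X|,\\
|Y|^\alpha\,|T(X/Y)|^2&\text{if }|Y|>|X|,
\end{cases}
\]
and $\hat\delta(j,j)=0$. The argument of $T$ is in $\Delta$ and $X+Y=x_j-x_c$, so Lemma~\ref{poly} gives
\begin{equation}\label{hat}
\theta^{-1}\delta_\alpha\leqslant\hat\delta\leqslant\theta\,\delta_\alpha .
\end{equation}
Two consecutive points may be arbitrarily near each other, so \eqref{hat} does not make $\hat\delta$ admissible, however small $\eta$ is. We correct this with a factor that grows with the difference of the indices:
\[
\tilde\delta(j,c)=\theta^{2|j-c|}\,\hat\delta(j,c).
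\]

\begin{prop}\label{approx}
The function $\tilde\delta$ is admissible, and $\delta_\alpha\leqslant\tilde\delta\leqslant(1+\eps)\delta_\alpha$. After $O(N\log N\log^2(N/\eps))$ preprocessing time and space, any half cost of $\tilde\delta$ can be computed exactly in $O(\log^2(N/\eps))$ time.
\end{prop}
\begin{proof}
For $j\ne c$, \eqref{hat} gives
\[
1\leqslant\tilde\delta(j,c)/\delta_\alpha(j,c)\leqslant\theta^{2N}\leqslant e^{\eps/2}\leqslant1+\eps.
\]
If $c'$ is the neighbor of $c$ farther from $j$, then
\[
\tilde\delta(j,c')\geqslant\theta^{2|j-c|+1}\delta_\alpha(j,c')\geqslant\theta^{2|j-c|+1}\delta_\alpha(j,c)\geqslant\tilde\delta(j,c).
\]
Hence $\tilde\delta$ is admissible.

Write $T(\zeta)=\sum_{r=0}^d a_r\zeta^r$, and tabulate the powers of $\theta$ up to $\theta^{2N}$. Fix a node, with $c$ in its left subtree and $j$ in its right subtree. Then
\[
\tilde\delta(j,c)=\sum_{r,r'=0}^d a_ra_{r'}\cdot
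\begin{cases}
\bigl[\theta^{2(m-c)}|X|^\alpha X^{-r}\bar X^{-r'}\bigr]\,\bigl[\theta^{2(j-m)}Y^{r}\bar Y^{r'}\bigr]&\text{if }|Y|\leqslant|X|,\\[3pt]
\bigl[\theta^{2(m-c)}X^{r}\bar X^{r'}\bigr]\,\bigl[\theta^{2(j-m)}|Y|^\alpha Y^{-r}\bar Y^{-r'}\bigr]&\text{if }|Y|>|X|,
\end{cases}
\]
with $0^0=1$. In each line, the first bracket depends only on $c$ and the second only on $j$. At the node, store the prefix sums over $j$ of these $2(d+1)^2$ second brackets. By \eqref{order}, $|Y|$ increases with $j$. For a given $c$, the first case thus holds on an initial range of values of $j$, possibly empty, which a binary search finds. So for any $t$ in the right subtree, the sum $\sum_{m<j\leqslant t}\tilde\delta(j,c)$ takes $O(d^2+\log N)$ time.

At the node, also store $R(c,m)$ for each $c$ in the left subtree. To compute $R(c,t)$ with $c<t$, descend to the node separating $c$ and $t$ and use
\[
R(c,t)=R(c,m)+\sum_{m<j\leqslant t}\tilde\delta(j,c).
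\]
This takes $O(d^2+\log N)=O(\log^2(N/\eps))$ time. The nodes are built from the bottom up. Each stored value $R(c,m)$ is either zero or the answer to a query at a node already built. A node with $n$ leaves therefore costs $O(n\log^2(N/\eps))$, and the tree has $O(\log N)$ levels.

The half cost $L$ is symmetric. For $s+1<c$, we use $L(s,c)=\sum_{s<j\leqslant m}\tilde\delta(j,c)+L(m,c)$ at the node separating $s+1$ and $c$. We store the prefix sums of the first brackets over the left subtree, along which $|X|$ decreases, and the values $L(m,c)$ for $c$ in the right subtree.
\end{proof}

\section{Dynamic programming algorithm and complexity results}

In Sections 6.1 and 6.2, $\delta$ is any admissible function.

\subsection{Dynamic programming in a band}

Lemmas~\ref{neighbor} and~\ref{merge} both lead to the search for a cheapest path close to a given one. Algorithm 1 performs it using only half costs.

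\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 1: cheapest $k'$-path close to $P$}\\
\hline
\textbf{Input:} a strictly increasing $k$-path $P$ from $u$ to $v>u$, and $k'\geqslant1$ with $|k'-k|\leqslant1$\\[2pt]
set $I_0=\{u\}$, $I_{k'}=\{v\}$, $I_i=\I{p_{i-1}}{p_{i+1}}$ for $0<i<k'$, and $D_0(u)=0$\\
\textbf{for} $i=1$ to $k'$\\
\quad set $J_i=\I{\max(p_{i-2},1)}{p_{i+1}}$\\
\quad by SMAWK, compute $H_i(c)=\min_{s\in I_{i-1}}\bigl(D_{i-1}(s)+L(s,c)\bigr)$ for all $c\in J_i$\\
\quad by SMAWK, compute $D_i(t)=\min_{c\in J_i}\bigl(H_i(c)+R(c,t)\bigr)$ for all $t\in I_i$\\
backtrack from $D_{k'}(v)$ to obtain $q_0\in I_0,\dots,q_{k'}\in I_{k'}$\\
\textbf{return} the path $q'_i=\max(q_0,\dots,q_i)$ and its cost $D_{k'}(v)$\\
\hline
\end{tabular}
\end{center}

\begin{prop}\label{band}
Algorithm 1 returns a cheapest $k'$-path close to $P$. With $n=v-u$, it uses $O(n)$ operations, $O(n)$ space, and $O(n)$ evaluations of half costs with at most $n$ terms each.
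\end{prop}
\begin{proof}
Both $I_{i-1}$ and $I_i$ lie in $\I{p_{i-2}}{p_{i+1}}$. By Lemma~\ref{monge}(a), $J_i$ contains a minimizer of \eqref{W} for every $(s,t)\in I_{i-1}\times I_i$. Therefore
\[
D_i(t)=\min_{s\in I_{i-1}}\bigl(D_{i-1}(s)+W(s,t)\bigr).
\]
So $(q_i)$ minimizes $\sum_iW(q_{i-1},q_i)$ over $I_0\times\dots\times I_{k'}$. The nondecreasing sequences in this product are exactly the $k'$-paths close to $P$.

The sequence $(q'_i)$ is one of them, because the upper ends of the $I_i$ are nondecreasing. If $q'_i=q'_{i-1}$, its $i$-th link costs zero. Otherwise $q'_i=q_i$ and $q'_{i-1}\geqslant q_{i-1}$, so this link costs at most $W(q_{i-1},q_i)$ by Lemma~\ref{monge}(a). Hence $(q'_i)$ is also a minimizer.

The searched matrices are Monge by Lemma~\ref{monge}(b). Iteration $i$ thus takes $O(p_{i+1}-p_{i-2}+1)$ operations, evaluations and space. These quantities sum to $O(n+k)=O(n)$. All arguments of the half costs lie in $\I uv$.
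\end{proof}

\subsection{The general algorithm}

Let $h=\lfloor\log_2K\rfloor$. For $\ell\in\I0h$, the boundaries $\lfloor iN/2^\ell\rfloor$, $0\leqslant i\leqslant2^\ell$, define the $2^\ell$ \emph{blocks} of level $\ell$. Their lengths are between $1$ and $2N/2^\ell$. A block of level $\ell<h$ is the union of two blocks of level $\ell+1$, its children.

Each block $B$ of the current level holds an optimal path $P_B$ between its endpoints, with $k_B$ links. Let $F_B$ be the function of Lemma~\ref{neighbor} for this block. The \emph{gain} and the \emph{loss} of $B$ are
\[
g_B=F_B(k_B)-F_B(k_B+1),\qquad l_B=F_B(k_B-1)-F_B(k_B),
\]
with $l_B=+\infty$ if $k_B=1$. By Lemma~\ref{neighbor}(b), at most three calls to Algorithm 1 on $P_B$ give $g_B$, $l_B$ and the corresponding optimal paths.

\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 2: the interval problem, following the merging scheme of \cite{CL}}\\
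\hline
give each block of level $h$ its one-link path, and set $\lambda=1+\max_BF_B(1)$\\
\textbf{for} $\ell=h$ down to $0$\\
\quad \textbf{if} $\ell<h$, \textbf{for} each block $B$ of level $\ell$\\
\qquad concatenate the paths of its children into a $k$-path $P$\\
\qquad run Algorithm 1 on $P$ for $k'=k-1,\,k,\,k+1$\\
\qquad let $P_B$ be a result $Q$ minimizing $W(Q)+\lambda k'$\\
\quad compute the gains and losses of the blocks of level $\ell$, and keep them in heaps\\
\quad \textbf{while} $\sum_Bk_B<K$\\
\qquad take $B$ of largest gain and set $\lambda=g_B$\\
\qquad replace $P_B$ by an optimal $(k_B+1)$-path, and update $k_B,g_B,l_B$\\
\quad \textbf{while} $\sum_Bk_B>K$\\
\qquad take $B$ of smallest loss and set $\lambda=l_B$\\
\qquad replace $P_B$ by an optimal $(k_B-1)$-path, and update $k_B,g_B,l_B$\\
\textbf{for} each link $(s,t)$ of the final path, find $c\in\I{s+1}t$ minimizing $L(s,c)+R(c,t)$\\
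\textbf{return} the final path and these medoids\\
\hline
\end{tabular}
\end{center}

\begin{prop}\label{general}
Suppose that a half cost with at most $n$ terms can be computed in time $\tau(n)\geqslant1$, where $\tau$ is nondecreasing. Then Algorithm 2 solves the interval problem in time
\[
O\Bigl(N\sum_{\ell=0}^{h}\tau\bigl(2N/2^\ell\bigr)\Bigr).
\]
It uses $O(N)$ space besides the data structure for the half costs.
\end{prop}
\begin{proof}
We show that, after each operation, $\lambda>0$ and every current path $P_B$ is $\lambda$-optimal. In particular, all inputs to Algorithm 1 are strictly increasing. The invariant holds initially, since one more link costs $\lambda>F_B(1)$. A merge preserves it by Lemma~\ref{merge} and Proposition~\ref{band}.

By convexity of $F_B$, an optimal $k_B$-path is $\lambda$-optimal if and only if
\begin{equation}\label{balance}
g_B\leqslant\lambda\leqslant l_B .
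\end{equation}
Suppose that $\sum_Bk_B<K$. As $K\leqslant N$, some block has fewer links than its length, and its gain is positive by Lemma~\ref{neighbor}(a). The largest gain $\lambda'$ thus satisfies $0<\lambda'\leqslant\lambda$. The unchanged blocks satisfy \eqref{balance} for $\lambda'$. So does the changed block, whose new loss is $\lambda'$ and whose new gain is at most $\lambda'$.

Suppose that $\sum_Bk_B>K$. As $K\geqslant2^\ell$, some block has at least two links. The smallest loss $\lambda'$ is thus finite, and $\lambda'\geqslant\lambda$. Again the unchanged blocks satisfy \eqref{balance} for $\lambda'$. The changed block has new gain $\lambda'$ and new loss at least $\lambda'$.

The invariant follows. Level $0$ ends with a $\lambda$-optimal $K$-path from $0$ to $N$, which is strictly increasing and optimal. This proves correctness.

Level $h$ makes $K-2^h<2^h$ iterations of the while loops. Any other level $\ell$ starts from a total of $K$ links, and each of its $2^\ell$ merges changes the total by at most one. It therefore makes at most $2^\ell$ iterations. So level $\ell$ calls Algorithm 1 $O(2^\ell)$ times, on blocks of length at most $2N/2^\ell$. By Proposition~\ref{band}, this takes $O(N\tau(2N/2^\ell))$ time. The heaps cost $O(\sum_\ell2^\ell(\ell+1))=O(N(h+1))$ in all, and the medoids need $O(N)$ half costs. At any time, we store only $O(1)$ paths per block for two consecutive levels and the tables of one call to Algorithm 1.
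\end{proof}

\subsection{Complexity results}

\begin{theorem}\label{main}
Fix $\alpha>0$. Let $E$ be a 2d PF of $N$ points and let $1\leqslant K\leqslant N$. Deterministic algorithms achieve the following bounds for $K$-$\alpha$-Med2dPF.
\begin{enumerate}
\item[(i)] If $\alpha$ is an even integer, an optimal clustering and its medoids are computed in $O(N\log N)$ time and $O(N)$ space. If $E$ is given sorted, the time is $O(N\log(K+1))$.
\item[(ii)] For every $\alpha$, an optimal clustering and its medoids are computed in $O(N^2)$ time and $O(N)$ space.
\item[(iii)] For every $\alpha$ and every $\eps\in(0,1]$, a clustering with one representative in each cluster, of total cost at most $(1+\eps)\OPT$, is computed in $O(N\log N\log^2(N/\eps))$ time and space.
\end{enumerate}
\end{theorem}
\begin{proof}
Sort $E$ if necessary. By Lemma~\ref{interval}, a solution of the interval problem for $\delta_\alpha$ is an optimal clustering.

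(i) Proposition~\ref{even} gives $\tau=O(1)$ with $O(N)$ space. Proposition~\ref{general} then gives $O(N(h+1))=O(N\log(K+1))$ time.

(ii) Sum each half cost directly, so that $\tau(n)=O(n)$ and no table is needed. Proposition~\ref{general} gives $O(\sum_\ell N^2/2^\ell)=O(N^2)$ time.

(iii) Run Algorithm 2 on $\tilde\delta$, which is admissible by Proposition~\ref{approx}. Since $\delta_\alpha\leqslant\tilde\delta\leqslant(1+\eps)\delta_\alpha$, the true cost of the output is at most
\[
\OPT(\tilde\delta)\leqslant(1+\eps)\OPT(\delta_\alpha)=(1+\eps)\OPT .
\]
The preprocessing is within the stated bounds. So is Algorithm 2, as $\tau=O(\log^2(N/\eps))$ and $h\leqslant\log_2N$.
\end{proof}

\section{Limits to further speed-ups}

A standard reduction shows that the $O(N\log N)$ bound of Theorem~\ref{main}(i) is optimal as a function of $N$.

\begin{prop}
For even $\alpha$ and $K=N-1$, any algebraic computation tree that computes $\OPT$ for unsorted fronts has depth $\Omega(N\log N)$.
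\end{prop}
\begin{proof}
Ben-Or \cite{BO} proved that a tree accepting a subset of $\RR^N$ with $M$ connected components has depth $\Omega(\log M)-O(N)$. Given $t\in\RR^N$, let $\gamma(t)=\min_{i\ne j}|t_i-t_j|$. If $\gamma(t)>0$, the points $(t_i,-t_i)$ form a PF with $\OPT=2^{\alpha/2}\gamma(t)^\alpha$. Run the tree on these points, and accept if its output is at least $2^{\alpha/2}$. Every $t$ with $\gamma(t)\geqslant1$ is accepted, and every $t$ with $\gamma(t)=1/2$ is rejected.

A connected set containing two different permutations of $(1,\dots,N)$ contains a point with $\gamma=0$, and hence one with $\gamma=1/2$. The accepted set thus has at least $N!$ components.
\end{proof}

The proof of Theorem~\ref{main}(ii) applies to every admissible function, and in that generality its time bound is optimal. The near-linear bounds therefore have to use more about the distances than their monotonicity.

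\begin{prop}\label{blackbox}
A deterministic algorithm that solves the interval problem for every admissible $\delta$ by reading its entries must read $\Omega(N^2)$ of them in the worst case, even for $K=1$.
\end{prop}
\begin{proof}
Let $m=\lfloor N/4\rfloor\geqslant2$ and $\delta(j,c)=\min(|j-c|,m)$. Every $c\in\I{m+1}{3m}$ is an optimal medoid. Suppose that the algorithm returns $c^*$. Take any $c\neq c^*$ in this range and any $j$ with $0<|j-c|<m$. Lowering the single entry $\delta(j,c)$ by $1/2$ preserves admissibility and makes $c$ strictly better than $c^*$. The algorithm must therefore read all these entries, and there are at least $(2m-1)(2m-2)$ of them.
\end{proof}

\section{Conclusion and perspectives}

Exact k-medoids clustering of a 2d PF costs no more than sorting the front, for any number of clusters, and needs only linear space. For p-median and all other exponents, an exact solution takes quadratic time and linear space, and any inverse polynomial relative error is reached in $O(N\log^3N)$ time.

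We do not obtain an exact subquadratic algorithm when $\alpha$ is not even, and Proposition~\ref{blackbox} says nothing about algorithms that use the coordinates. Our bounds count operations on real numbers, so a floating-point implementation would need its own error analysis. It would also be useful to bring the space in Theorem~\ref{main}(iii) down to $O(N)$.

\end{document}
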